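# The minimax sample size of an observational study with log-concave log-odds: exact asymptotics and a critical overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies are increasingly planned from the treatment proportion and one number summarizing covariate overlap. We determine the sample size that these two inputs can guarantee for testing the average treatment effect, optimally over all tests. Outcomes are bounded and effects may be heterogeneous. The propensity score is logistic with unknown coefficients, in a fixed number of covariates with bounded fourth moments. Its linear predictor is assumed to have a log-concave distribution in the control group, which covers the logit-normal and Beta models in current use. We find the exact asymptotics of the minimax sample size as the effect size $\tau$ tends to zero. They change at the Bhattacharyya coefficient $\phi=\sqrt{8/9}$. Above this value the $z$-test formula holds, with a variance that we give in closed form. At this value it acquires a factor $\log(1/\tau)$. Below it the sample size grows as $\tau^{-(1+u)/(1-u)}$, where $u=\sqrt{1-\phi^2}$, and the leading constant is the value of a Poisson testing problem, which we bound explicitly. In all three cases a study with one exponential covariate is asymptotically least favourable. The same transition occurs at overlap area $3/4$ and at c-statistic $2/3$. For a c-statistic $C>2/3$, the exponent is $C/(1-C)$.

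## 1 Introduction

A randomized trial can be planned from an effect size, an allocation ratio and two error rates. No further knowledge of the population is needed, and halving the effect multiplies the sample size by four. In an observational study, the calculation must also reflect how different the treated and control groups are. Before the data are collected, this is usually known only through a summary from an earlier study.

Shook-Sa and Hudgens (2022) expressed the inflation in sample size through the distribution of the weights. Austin (2021) related it by simulation to the c-statistic of the propensity model. Liu, Yang and Li (2025) obtained an analytical formula in which the treatment proportion and the Bhattacharyya coefficient determine a logit-normal distribution for the propensity score. Their approach has been extended to survival outcomes and hybrid trials (Yang, Liu and Li, 2026; Zhu, Yang and Wang, 2026), and recast in terms of the overlap area (Yang et al., 2027). These calculations fix an estimator, and those based on a summary also fix a parametric shape for the propensity distribution. They leave open how much of the answer is determined by the summary and how much by the shape.

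The literature on limited overlap starts from the tail of the propensity distribution. Heavy tails rule out root-$N$ estimation (Khan and Tamer, 2010) and produce non-normal limits (Ma and Wang, 2020). For known assignment probabilities, minimax risks have been studied up to constant factors (Wang, Agarwal and Dudík, 2017; Ma et al., 2022). Exact optimality is available conditionally on the design, under smoothness and normal errors (Armstrong and Kolesár, 2021). These results require the tail or the realized design, which a planner does not have. An overlap summary does not by itself supply the tail. Strict overlap bounds the divergences between the groups (D'Amour et al., 2021), but bounding a strong divergence by a weak one takes further assumptions, such as a bounded likelihood ratio (Sason and Verdú, 2016).

In this paper, we replace the parametric shape by log-concavity and optimize over all tests. For bounded outcomes and a logistic model of fixed dimension with bounded fourth moments, Theorem 2 gives the minimax sample size up to a factor $1+o(1)$ as the effect tends to zero. It covers every level of each of the three summaries above. Two ingredients drive the result. The first is a pair of sharp inequalities showing that an overlap summary controls the extreme propensity scores, with an exponential covariate as the worst case. The second is an attainable efficiency bound for the range in which the worst-case variance is infinite. There the study is decided by a bounded number of units, and a Poisson experiment takes the place of the normal limit.

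## 2 Overlap summaries and the minimax sample size

We observe $N$ independent copies of $(X,Z,Y)$, with covariates $X\in\mathbb R^p$, treatment $Z\in\{0,1\}$ and outcome $Y=Y(Z)$. Treatment is unconfounded given $X$. The potential outcomes are bounded, and are scaled to lie in $[-1,1]$. They are otherwise unrestricted. Write $m_z(x)=\mathbb E\{Y(z)\mid X=x\}$. The average treatment effect (ATE) under a law $P$ is $\tau(P)=\mathbb E\{m_1(X)-m_0(X)\}$.

Let $e=e(X)\in(0,1)$ be the propensity score and $W=\operatorname{logit}e$. Put $e_1=e$, $e_0=1-e$ and $e_*=\min(e_0,e_1)$. The treatment proportion is $r=\Pr(Z=1)$, and $r_+$ and $r_-$ are the larger and smaller of $r$ and $1-r$. Define
$$V=\mathbb E\{1/e+1/(1-e)\}.$$
This is the efficiency bound of Hahn (1998) when the outcomes are fair signs. It is also the standardized variance used by Liu, Yang and Li (2025) when their confounding coefficient is zero.

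Let $f_z$ be the density of $X$ in arm $z$, with expectation $\mathbb E_z$. The ROC curve of the propensity score is
$$R(x)=\sup\{\mathbb E_1g(X):0\le g\le1,\ \mathbb E_0g(X)\le x\}.$$
For $t>0$, put $b(t)=\min_{0\le x\le1}\{1-R(x)+tx\}=\int\min(f_1,tf_0)$. The Bhattacharyya coefficient, the overlap area and the c-statistic are
$$\phi=\int\sqrt{f_0f_1}=\frac14\int_0^\infty t^{-3/2}b(t)\,dt,\qquad \psi=b(1),\qquad C=\int_0^1R(x)\,dx. \tag{1}$$
Throughout, $\omega$ denotes any one of $\phi$, $\psi$ and $2(1-C)$. Each is symmetric in the two arms and equals one in a randomized trial.

We calibrate the summaries against one family. For $k\in(0,1)$, the *exponential study* $\mathcal E_k$ has a single covariate, exponential with rate $1$ in the smaller arm and rate $k$ in the larger arm. Its propensity score is logistic. When the treated arm is the larger one, its ROC curve is $x^k$. Its summaries are
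$$\phi_k=\frac{2\sqrt k}{1+k},\qquad \psi_k=1-(1-k)k^{k/(1-k)},\qquad C_k=\frac1{1+k}. \tag{2}$$
In each case $\omega_k$ increases from $0$ to $1$ with positive derivative. Specifying the overlap is therefore the same as specifying $k$.

Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<1/2<\beta<1$. For a class $\mathcal P$ of laws, the *minimax sample size* $N^*(\tau)$ is the smallest $N$ for which some test, possibly randomized, satisfies
$$\sup_{P\in\mathcal P:\,\tau(P)\le0}\Pr(\text{reject})\le\alpha,\qquad \inf_{P\in\mathcal P:\,\tau(P)\ge\tau}\Pr(\text{reject})\ge\beta .$$

## 3 Sample size calculation

### 3.1 Log-concavity in place of the normal approximation

Let $\widetilde X=(1,X')'$, and fix $p\ge1$ and $B\ge16/r_-$. We take $\mathcal P$ to consist of all laws with treatment proportion $r$ and overlap $\omega\ge\omega_k$ that satisfy three conditions.

* **(A1)** $W=\theta'\widetilde X$ for an unknown $\theta$.
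* **(A2)** Given $Z=0$, $W$ has a log-concave density or is constant.
* **(A3)** $\mathbb E\widetilde X\widetilde X'$ is finite and nonsingular, and $\mathbb E(v'\widetilde X)^4\le B\{\mathbb E(v'\widetilde X)^2\}^2$ for all $v$.

The densities of $W$ in the two arms differ by a factor proportional to $\exp(w)$, so (A2) holds in one arm exactly when it holds in the other. It also holds when the marginal density of $W$ is log-concave, because $1/\{1+\exp(w)\}$ is log-concave. This includes every logit-normal and every Beta propensity distribution.

Under (A1), any log-concave covariate density gives (A2), whatever the dependence between covariates and however unequal their coefficients (Prékopa, 1973). It also gives (A3). Indeed, a log-concave variable $T$ has kurtosis at most $9$ (Eitan, 2021, Theorem 4), so $\mathbb ET^4\le16(\mathbb ET^2)^2$ in each arm, and mixing the arms costs a factor $1/r_-$. In particular, $\mathcal E_k$ belongs to $\mathcal P$ after we append $p-1$ independent normal covariates.

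### 3.2 Distribution of propensity scores

Our first result shows that the overlap summary controls both tails of the propensity distribution together. Put
$$\kappa=r_+/r_-^{\,k},\qquad a=k/(1-k),$$
and let $Q$ be the quantile function of $e_*$.

**Proposition 1.** *Uniformly over studies that satisfy (A2) and have treatment proportion $r$ and overlap $\omega\ge\omega_k$,*
$$\int_0^vQ(s)\,ds\ \ge\ \{1-o(1)\}\,(v/\kappa)^{1/k}\qquad\text{as }v\to0. \tag{3}$$
*The study $\mathcal E_k$ attains asymptotic equality. Moreover, for positive constants $c_0,c_1$ that are the same for all these studies,*
$$Q(v)\ge c_0v^{1/a}\quad(0<v\le1),\qquad \Pr(e_*\le t)\le c_1t^a\quad(t>0). \tag{4}$$

The proof is in Appendix A.1. It follows that $V^*=\sup_{\mathcal P}V$ is finite when $k>1/2$. When $k\le1/2$, the study $\mathcal E_k$ has $V=\infty$. For the Bhattacharyya coefficient, the supremum has a closed form.

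**Theorem 1.** *Suppose that (A2) holds and $\phi^2>8/9$. Put $u=\sqrt{1-\phi^2}$ and $\chi(v)=4v^2/\{(1+v)(1-3v)\}$. Then*
$$V\le\frac{1+r_+^3\,\chi(u)+r_-^3\,\chi(-u)}{r(1-r)}. \tag{5}$$
*The right side decreases in $\phi$. For $\phi<1$, equality holds for $\mathcal E_k$ with $k=(1-u)/(1+u)$.*

The proof is in Appendix A.2. It counts crossings of densities, following the method used for moment comparisons by Eskenazis, Nayar and Tkocz (2018) and Eitan (2021). The interpolation through two-sided exponential laws is taken from Eitan.

### 3.3 A Poisson experiment for poor overlap

Let $k<1/2$. Consider a Poisson process of unit rate on $(0,\infty)$. A point at $x$ carries an independent sign with mean $m(x)\in[-1,1]$, where $m$ is unknown and vanishes outside a known interval $(0,\ell)$. The target is
$$\Lambda(m)=\int_0^\infty m(x)\,kx^{k-1}\,dx .$$
The points represent the few units of the smaller arm with the most extreme propensity scores. The measure $kx^{k-1}dx$ represents the population that these units must stand in for.

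Call $\delta$ *feasible with errors* $(\alpha_0,\alpha_1)$ if, for every $\ell$ and $c$, some test of $\Lambda(m)\le c$ against $\Lambda(m)\ge c+\delta$ has type I and type II errors at most $\alpha_0$ and $\alpha_1$. Let $\delta_k=\delta_k(\alpha,\beta)$ be the infimum of the $\delta$ that are feasible with errors $(\alpha,1-\beta)$.

**Proposition 2.** *For $k<1/2$, let $D_k=\{a\,\mathrm B(a/2,(1-a)/2)\}^{1-k}$, where $\mathrm B$ is the beta function. Then $D_kK_-^k\le\delta_k\le D_kK_+^k$, where*
$$K_-=-2\log\left\{\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\right\}>0,\qquad K_+=-\log\{\alpha(1-\beta)\}.$$

The proof is in Appendix A.3. For $\alpha=0.05$ and $\beta=0.8$, we have $K_-\approx0.91$ and $K_+\approx4.61$.

### 3.4 Analytical formula for the minimax sample size

We can now state the main result, which is proved in Appendices A.4–A.6.

**Theorem 2.** *Fix $r$, $k$, $p$, $B$, $\alpha$, $\beta$ and one of the three summaries $\omega$, and let $\mathcal P$ be the class of Section 3.1. As $\tau\to0$,*
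$$N^*(\tau)\sim\begin{cases}
V^*\,\dfrac{(z_{1-\alpha}+z_\beta)^2}{\tau^2}, & k>1/2,\\[3mm]
\dfrac{r_+^2}{2r_-}\,\dfrac{(z_{1-\alpha}+z_\beta)^2}{\tau^2}\,\log\dfrac1\tau, & k=1/2,\\[3mm]
\dfrac1{r_-}\left(\dfrac{r_+\delta_k}{\tau}\right)^{1/k}, & k<1/2,
\end{cases} \tag{6}$$
*where $z_q$ is the standard normal quantile. When $\omega=\phi$, the constant $V^*$ is the right side of (5) at $\phi=\phi_k$.*

*The same formula holds in two other settings:*

1. *The propensity score is given to the analyst, and (A1) and (A3) are dropped.*
2. *The law of $(X,Z)$ is known to be $\mathcal E_k$, provided that $\omega=\phi$ or $k\le1/2$.*

Substituting (2) expresses the exponent in terms of the design inputs.

**Corollary 1.** *In the setting of Theorem 2, $N^*(\tau)=O(\tau^{-2})$ if and only if the specified summary satisfies*
$$\phi>\sqrt{8/9}\approx0.943,\qquad \psi>3/4,\qquad\text{or}\qquad C<2/3,$$
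*respectively. Given $\phi$ or $C$, the limit of $\log N^*(\tau)/\log(1/\tau)$ is, respectively,*
$$\max\left\{2,\ \frac{1+\sqrt{1-\phi^2}}{1-\sqrt{1-\phi^2}}\right\}\qquad\text{or}\qquad\max\left\{2,\ \frac{C}{1-C}\right\}.$$

**Remark 1.** Every study has $V\ge1/\{r(1-r)\}$. Above the critical overlap, the summary therefore determines the sample size for small effects up to a bounded factor. At or below it, the summary does not determine even the order: a logit-normal study has finite $V$, whereas an exponential study with the same summary does not. Liu, Yang and Li (2025) and Yang et al. (2027) heuristically call the overlap good when $\phi>0.95$ and $\psi>0.75$. The first cutoff is close to the critical value and the second coincides with it.

**Remark 2.** The order $\tau^{-1/k}$ is necessary even when power is required only against a constant effect. In $\mathcal E_k$ with $r\ge1/2$, let $Y(0)$ be uniform on $[-1/2,1/2]$ and independent of $X$, and let $Y(1)=Y(0)+\tau$ with $\tau\le1/2$. Resetting $Y(0)$ to $1$ on the upper tail of $X$ of probability $\tau$ makes the ATE zero. A unit is a control in that tail with probability at most $(\tau/\kappa)^{1/k}$. Hence any test with level $\alpha$ and power $\beta$ must have
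$$\{1-(\tau/\kappa)^{1/k}\}^N\le\alpha+1-\beta.$$
What matters here is that the null hypothesis allows heterogeneity. If a constant effect is assumed under the null as well, it can be estimated where overlap is good, and Theorem 2 does not apply.

**Remark 3.** Approximate normality of $W$ cannot replace (A2). Let $X$ be standard normal with probability $1-\tau$ and equal to $\tau^{-1/4}$ otherwise. Let $W=\theta_0+\sigma X$, with $\sigma>0$ small and fixed, and with $\theta_0$ chosen to give the proportion $r$. For small $\tau$, conditions (A1) and (A3) and the overlap constraint hold, and $W$ is within total variation distance $\tau$ of a normal law. Yet the argument of Remark 2, applied to the atom, forces $\log N\ge\sigma\tau^{-1/4}-O(1)$.

## 4 Numerical comparison

Table 1 compares (5) with the logit-normal formula of Liu, Yang and Li (2025), taking $r=1/2$ and a confounding coefficient of zero. The entries are values of the formulas, not simulation results.

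**Table 1.** Variance relative to a randomized trial, and the exponent of $1/\tau$ in the minimax sample size.

| $\phi$ | 0.99 | 0.98 | 0.96 | 0.95 | 0.90 | 0.85 | 0.80 |
|---|---|---|---|---|---|---|---|
| Logit-normal variance | 1.02 | 1.04 | 1.10 | 1.13 | 1.35 | 1.76 | 2.65 |
| Largest variance under (A2) | 1.02 | 1.06 | 1.22 | 1.62 | $\infty$ | $\infty$ | $\infty$ |
| Minimax exponent | 2 | 2 | 2 | 2 | 2.55 | 3.23 | 4 |

At $\phi=0.98$, no log-concave shape raises the logit-normal variance by more than about one percent. At lower overlap, the choice of shape matters greatly. For the right heart catheterization data, Liu, Yang and Li report $\phi=0.835$, which gives the exponent $3.45$. If only this summary and log-concavity are known, halving a small effect multiplies the minimax sample size by about eleven instead of four.

## 5 Discussion

Under log-concavity, one overlap summary is enough to guarantee power for the ATE, and Theorem 2 gives the asymptotic cost of that guarantee. Above the critical overlap, inverse probability weighting with a fitted logistic model attains it. At the critical overlap, clipped weights attain it. Below the critical overlap, no method of analysis restores the inverse-square law uniformly over the class.

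The results have several limits. Formula (6) is asymptotic at fixed $k$, and the convergence is not uniform near $k=1/2$. The number of covariates is fixed when the coefficients are unknown. Condition (A2) excludes a nonconstant discrete linear predictor. We have a closed form for $V^*$ only for the Bhattacharyya coefficient. Finally, $\delta_k$ is characterized and bounded but not evaluated, and the test attaining it uses nearly optimal tests for the Poisson problem. Computing those tests is the natural next step.

# Appendix

## A Proofs of propositions and theorems

Exchanging the arms and negating the outcomes preserves the ATE, so we assume $r\ge1/2$. Let $L=W-\operatorname{logit}r=\log(f_1/f_0)$. In $\mathcal E_k$, the variable $U=\exp(-X)$ is uniform among controls and has distribution function $x^k$ among the treated.

### A.1 Proof of Proposition 1

**Step 1: shape of the ROC curve.** We show that $y(s)=-\log R(\exp(-s))$ is convex and 1-Lipschitz, with $y(0)=0$. If $L$ is constant, then $y(s)=s$. Otherwise let $S_z(l)=\Pr(L>l\mid Z=z)$. The Neyman–Pearson lemma gives $R\{S_0(l)\}=S_1(l)$. At $s=-\log S_0(l)$,
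$$y'(s)=\frac{\exp(l)\,S_0(l)}{S_1(l)}=\left\{1+\int_0^\infty\exp(v)\frac{S_0(l+v)}{S_0(l)}\,dv\right\}^{-1}.$$
A log-concave density has a log-concave survival function, so $S_0(l+v)/S_0(l)$ is nonincreasing in $l$. Thus $y'$ is nondecreasing and lies in $(0,1]$. Consequently,
$$R(x)\ge x^{k'}\quad\Longrightarrow\quad R(v)\ge v^{k'}\ \text{ for all }v\in[x,1]. \tag{7}$$
The same holds for the ROC curve $\bar R$ obtained by exchanging the arms.

**Step 2: one tail.** For two ROC curves and $0\le\varepsilon\le1$,
$$R\ge\widetilde R-\varepsilon\quad\Longrightarrow\quad\omega(R)\le\omega(\widetilde R)+2\sqrt\varepsilon. \tag{8}$$
This is immediate from (1) for $\psi$ and $2(1-C)$. For $\phi$, use $b(t)-\widetilde b(t)\le\min(\varepsilon,t)$ and $\frac14\int_0^\infty t^{-3/2}\min(\varepsilon,t)\,dt=\sqrt\varepsilon$.

Take $x$ small and $k'=k-x^{k/3}$. If $R(x)\ge x^{k'}$, then (7) gives $R(v)\ge v^{k'}-x^{k'}$ on $[0,1]$. By (8),
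$$\omega_k\le\omega(R)\le\omega_{k'}+2x^{k'/2}.$$
This is impossible for small $x$, because $\omega_k-\omega_{k'}$ has exact order $x^{k/3}$. Since $x^{k'}/x^k\to1$, we obtain, uniformly over the class,
$$R(x)\le\{1+o(1)\}x^k,\qquad \bar R(x)\le\{1+o(1)\}x^k. \tag{9}$$

**Step 3: at most one tail is extremal.** We claim that, uniformly over the class,
$$\min\{R(x)/x^k,\ \bar R(\bar x)/\bar x^k\}\to0\qquad\text{as }x,\bar x\to0. \tag{10}$$
Suppose instead that both ratios stay above a positive constant along a sequence of studies, with $x_n,\bar x_n\to0$. By (7), $\liminf R_n(v)\ge v^k$ and $\liminf\bar R_n(v)\ge v^k$ for every $v$. Along a subsequence, $y_n$ converges locally uniformly to a convex function $y$ with $y(s)\le ks$. By (9), $R_n$ converges uniformly to the corresponding curve $R_\infty$.

Replacing a test $g$ by $1-g$ shows that $R_n\{1-\bar R_n(v)\}\ge1-v$. Hence $R_\infty(1-v^k)\ge1-v$. As $k<1$, this gives $y'(0+)=0$. The convex function $y(s)-ks$ is therefore nonpositive and not identically zero, so it cannot vanish at any $s>0$. Thus $R_\infty(v)>v^k$ on $(0,1)$.

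It follows that $R_\infty$ has a strictly larger c-statistic than $x^k$. Its $b(t)$ is no larger for every $t$, and is strictly smaller for $t>k$, where the minimizer for $x^k$ is interior. So $\omega(R_\infty)<\omega_k$ for each summary. This contradicts $\omega(R_n)\ge\omega_k$ and (8).

**Step 4: conclusion.** Let $G$ be an event of probability $v$ on which $e_*$ takes its smallest values, with ties broken at random. Put $s=\mathbb E(e_*1_G)=\int_0^vQ\le v$. The event $G\cap\{e\ge1/2\}$ has probability at most $s/(1-r)$ among controls. The event $G\cap\{e<1/2\}$ has probability at most $s/r$ among the treated. Hence, by (9) and (10),
$$v\le s+rR\{s/(1-r)\}+(1-r)\bar R(s/r)\le\{\kappa+o(1)\}s^k.$$
This is (3). In $\mathcal E_k$, the event $\{U\le x\}$ has $v\sim rx^k$ and $s=(1-r)x$ for small $x$, which gives equality. Finally, (4) follows from $Q(v)\ge v^{-1}\int_0^vQ$ and the monotonicity of $Q$. ∎

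### A.2 Proof of Theorem 1

The case $u=0$ is trivial, so let $0<u<1/3$. Let $f$ be the density of $L$ among controls, and let $M(s)=\mathbb E_0\exp(sL)$. Then $M(0)=M(1)=1$ and $M(1/2)=\phi$. Using $1/(1-e)=1+r\exp(L)/(1-r)$ and its analogue for $1/e$, we find
$$r(1-r)V=1+r^3\{M(2)-1\}+(1-r)^3\{M(-1)-1\}. \tag{11}$$

**Lemma 1.** *Let $g$ be a density with moment generating function $M_g$. Suppose that $f-g$ has weakly alternating signs on $n+1$ consecutive, possibly empty, intervals covering $\mathbb R$, and is nonpositive on the last. Suppose also that $M=M_g<\infty$ at $s_1<\dots<s_n$. Then, wherever $M_g(s)$ is finite, $M(s)\le M_g(s)$ for $s>s_n$. If $n$ is odd, then also $M(s)\ge M_g(s)$ for $s<s_1$.*

*Proof.* By Rolle's theorem, a nontrivial combination of $j+1$ distinct exponentials has at most $j$ zeros, counted with multiplicity. Assume $f\ne g$, and suppose that $f-g$ has $j<n$ sign changes. Some combination of $j+1$ of the functions $\exp(s_il)$ changes sign at exactly those points. Its integral against $f-g$ is nonzero, a contradiction.

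So there are exactly $n$ sign changes. Choose $h(l)=\exp(sl)-\sum_i\lambda_i\exp(s_il)$ to vanish at them. If $s>s_n$, then $h$ is positive on the last interval, so $h(f-g)\le0$. If $s<s_1$ and $n$ is odd, then $h$ is positive on the first interval, so $h(f-g)\ge0$. Integrating gives both claims. ∎

Let $E$ be standard exponential. For $|v|<1$, put $L_v=\log\frac{1-v}{1+v}+\frac{2v}{1+v}E$. Its moment generating function is
$$M_v(s)=\frac{(1-v)^s(1+v)^{1-s}}{1+v-2vs}.$$
For $|v|<1/3$, its values at $s=-1,0,\frac12,1,2$ are, in order,
$$1+\chi(-v),\quad1,\quad\sqrt{1-v^2},\quad1,\quad1+\chi(v).$$
In $\mathcal E_k$ with $k=(1-u)/(1+u)$, the variable $L$ is distributed among controls as $L_u$. With (11), this proves the equality case.

Let $g$ be the density of $L_u$. It is log-affine on a right half-line, within which $\{f>g\}$ is an interval. So $f-g$ has the sign pattern $(+,-,+,-)$. Lemma 1 at the points $0,\frac12,1$ gives $M(2)\le1+\chi(u)$ and $M(-1)\ge1+\chi(-u)$. Exchanging the arms interchanges $M(2)$ and $M(-1)$. Therefore
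$$M(2),\,M(-1)\in[1+\chi(-u),\,1+\chi(u)]. \tag{12}$$

Next let $g$ be the density of a sum of independent copies of $L_{v_1}$ and $L_{-v_2}$, where $v_1,v_2\in[0,u]$ and $(1-v_1^2)(1-v_2^2)=1-u^2$. Then $M_g=M$ at $0,\frac12,1$. By (12) and continuity, we can choose $(v_1,v_2)$ so that $M_g(-1)=M(-1)$ as well. On each of two complementary half-lines, $g$ is log-affine or zero. So $\{f>g\}$ is a union of at most two intervals, and the sign pattern is $(-,+,-,+,-)$. Lemma 1 gives $M(2)\le M_g(2)$.

Write $\log\{1+\chi(\pm v)\}=A(v)\pm O(v)$, where
$$A(v)=-\tfrac12\log\left(9-\frac8{1-v^2}\right),\qquad O(v)=\operatorname{artanh}(3v)-3\operatorname{artanh}(v).$$
As a function of $-\log(1-v^2)$, $A$ is convex and vanishes at zero. Hence $A(v_1)+A(v_2)\le A(u)$. The function $O$ increases from $O(0)=0$, so $|O(v_1)-O(v_2)|\le O(u)$. Thus
$$M(2)+M(-1)\le2\exp\{A(v_1)+A(v_2)\}\cosh\{O(v_1)-O(v_2)\}\le2+\chi(u)+\chi(-u).$$
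Multiply this inequality by $(1-r)^3$, and add $r^3-(1-r)^3$ times the upper bound on $M(2)$ in (12). By (11), the result is (5). Both $\chi(u)$ and $\chi(-u)$ increase in $u$, which gives the monotonicity. ∎

### A.3 Proof of Proposition 2

We use the test associated with a closest pair in Hellinger distance, as in Goldenshluger, Juditsky and Nemirovski (2015). Put $w(x)=kx^{k-1}$. The set $\{\lambda w>s\}$ has length $(k\lambda/s)^{1+a}$, so
$$G(\lambda):=\int_0^\infty\left(\sqrt{1+\lambda^2w^2}-1\right)dx=\int_0^\infty\frac{(k\lambda/s)^{1+a}s}{\sqrt{1+s^2}}\,ds=\tfrac12\mathrm B\!\left(\tfrac a2,\tfrac{1-a}2\right)(k\lambda)^{1+a}.$$
If $\lambda$ solves $2aG(\lambda)=K$, then
$$2G'(\lambda)=\{K+2G(\lambda)\}/\lambda=D_kK^k. \tag{13}$$

For the upper bound, let $S$ be the sum, over points $x<\ell$, of the sign times $\operatorname{arsinh}\{\lambda w(x)\}$. The exponential formula for Poisson processes gives $\log\mathbb E\exp(\pm S)\le G(\lambda)\pm\lambda\Lambda(m)$. Reject when $S\ge\lambda c+G(\lambda)-\log\alpha$. By Markov's inequality, the errors are at most $(\alpha,1-\beta)$ whenever $\lambda\delta\ge2G(\lambda)+K_+$. Now apply (13) with $K=K_+$.

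For the lower bound, take the pair $\pm m$ with $m=\lambda w/\sqrt{1+\lambda^2w^2}$ on $(0,\ell)$. Their separation $2\Lambda(m)$ tends to $2G'(\lambda)$ as $\ell\to\infty$. Their Hellinger affinity is
$$\exp\left\{-\int_0^\ell\left(1-\sqrt{1-m^2}\right)dx\right\}\ge\exp\{G(\lambda)-\lambda G'(\lambda)\}=\exp\{-aG(\lambda)\}.$$
Applying a test cannot decrease the affinity. A test with errors at most $(\alpha,1-\beta)$ therefore forces it to be at most $\exp(-K_-/2)$. No such test exists if $2aG(\lambda)<K_-$, and (13) completes the proof. ∎

### A.4 Proof of Theorem 2 for $k\ge1/2$

All stochastic orders below hold along arbitrary sequences of laws in $\mathcal P$, and hence uniformly. Write $\bar z=z_{1-\alpha}+z_\beta$, and let $\mathbb P_N$ denote the sample mean.

**The fitted propensity score.** Our tests are invariant under linear changes of $\widetilde X$, so assume that $\mathbb E\widetilde X\widetilde X'$ is the identity. Then $\mathbb E|\widetilde X|^4\le(p+1)^2B$, and $\max_{i\le N}|\widetilde X_i|=O_P(N^{1/4})$.

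For a unit vector $v$, the Paley–Zygmund inequality gives $\Pr\{(v'\widetilde X)^2\ge1/2\}\ge1/(4B)$. By (4), $\Pr(e_*\le t_0)\le1/(8B)$ for some fixed $t_0>0$. Hence the eigenvalues of $J=\mathbb E\{e(1-e)\widetilde X\widetilde X'\}$ are uniformly bounded away from zero.

The function $\log\{e(1-e)\}$ is 1-Lipschitz in $W$. So the Hessian of the average log-likelihood is $-J+o_P(1)$, uniformly within distance $N^{-1/3}$ of $\theta$. By concavity, the maximum likelihood estimator exists with probability tending to one, and
$$\widehat\theta-\theta=J^{-1}\mathbb P_N\{\widetilde X(Z-e)\}+o_P(N^{-1/2}). \tag{14}$$
Put $d_i=\widetilde X_i'(\widehat\theta-\theta)$. Then $\max_i|d_i|=o_P(1)$, and each fitted probability for unit $i$ is within a factor $\exp|d_i|$ of the true one.

**Upper bound for $k>1/2$.** Let $\xi=(2Z-1)Y/e_Z$, and let $\widehat\tau$ be its sample mean with $\widehat e$ in place of $e$. Since $1/e_Z=1+\exp\{-(2Z-1)W\}$, Taylor's formula gives
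$$\widehat\tau=\mathbb P_N\xi-\mathbb P_N\{\xi(Z-e)\widetilde X\}'(\widehat\theta-\theta)+O_P(N^{-1}).$$
For the remainder we used $\mathbb E(|\widetilde X|^2/e_Z)=2(p+1)$.

Here $a>1$, so (4) bounds a moment of $\xi$ of order greater than two. The law of large numbers therefore applies uniformly to $\xi(Z-e)\widetilde X$. By (14), $\widehat\tau-\tau(P)$ equals, up to $o_P(N^{-1/2})$, the sample mean of the residual from projecting $\xi-\tau(P)$ on $\widetilde X(Z-e)$. This is the familiar effect of estimating the score (Lunceford and Davidian, 2004). The residual satisfies Lyapunov's condition and has variance at most $\mathbb E\xi^2\le V^*$.

Take $N\sim(1+\varepsilon)V^*\bar z^2/\tau^2$. Every subsequential limit of $\{\widehat\tau-\tau(P)\}/\tau$ is a centered normal law with variance at most $1/\{(1+\varepsilon)\bar z^2\}$. The test
$$\text{reject if }\ \widehat\tau>\tau z_{1-\alpha}/\bar z \tag{15}$$
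then has limiting errors strictly below $\alpha$ and $1-\beta$.

**Upper bound for $k=1/2$.** We first show that, uniformly over the class as $t\to0$,
$$\int_t^1\frac{dv}{Q(v)}\le\{\kappa^2/2+o(1)\}\log(1/t). \tag{16}$$
Fix $\varepsilon\in(0,1)$ and let $Q_0(v)=2(1-\varepsilon)v/\kappa^2$. By (3), $\int_0^vQ\ge\int_0^vQ_0$ for all $v$ up to some fixed $v_\varepsilon$. Convexity gives $1/Q-1/Q_0\le(Q_0-Q)/Q^2$. Since $Q^{-2}$ is nonincreasing, the second mean value theorem yields
$$\int_t^{v_\varepsilon}\frac{Q_0-Q}{Q^2}\le\frac1{Q(t)^2}\sup_{t\le v\le v_\varepsilon}\int_t^v(Q_0-Q)\le\frac{\int_0^tQ}{Q(t)^2}\le\frac t{Q(t)}\le\frac1{c_0}.$$
The integral of $1/Q$ over $(v_\varepsilon,1)$ is bounded, by (4). This proves (16).

Now replace $e_Z$ by $\max(e_Z,t)$ in $\xi$, and likewise in $\widehat\tau$, with $t=\tau/\sqrt{\log(1/\tau)}$. Take $N\sim(1+\varepsilon)(\kappa^2/2)\bar z^2\tau^{-2}\log(1/\tau)$, and note that $\kappa^2=r_+^2/r_-$. We have the following bounds.

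* Fitting the score changes the estimator by $O_P\{\mathbb P_N(|d|/e_Z)\}=O_P(N^{-1/2})=o_P(\tau)$.
* The bias from clipping is at most $\Pr(e_*\le t)=o(\tau)$.
* By (16), $\mathbb E\xi^2\le3+\int_t^1dv/Q\le\{\kappa^2/2+o(1)\}\log(1/\tau)$.
* Each summand satisfies $|\xi|/(N\tau)\le1/(Nt\tau)\to0$.

Lindeberg's theorem gives the same conclusion as before for the test (15).

**Lower bounds.** Fix a law of $(X,Z)$ in the class, known to the analyst. Under the null, let both potential outcomes be fair signs. Put $w_z=1(e_z>t)/e_z$ and $V_t=\mathbb E(w_0+w_1)$. Under the alternative, let $Y(z)$ be a sign with mean $(2z-1)\tau w_z/V_t$. The ATE is then $\tau$.

The likelihood ratio of one unit is $1+(2Z-1)Y\tau w_Z/V_t$. Under the null, its second term has mean zero, variance $\tau^2/V_t$ and absolute value at most $\tau/(tV_t)$. Suppose that this bound tends to zero and $N\tau^2/V_t\to\zeta^2$. The log-likelihood ratio then converges to $\mathsf N(-\zeta^2/2,\zeta^2)$. The power of the Neyman–Pearson test tends to $\Phi(\zeta-z_{1-\alpha})$, which is below $\beta$ when $\zeta<\bar z$.

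For $k>1/2$, take $t=\sqrt\tau$ and a law with $V$ arbitrarily close to $V^*$. When $\omega=\phi$, Theorem 1 lets us take $\mathcal E_k$. For $k=1/2$, take $t=\tau$ and the study $\mathcal E_{1/2}$. There $e$ is bounded below, and $\{e_0>t\}=\{U>x_t\}$ with $x_t$ of exact order $t^2$. Hence
$$V_t=\int_{x_t}^1\frac{(rx^{-1/2}/2+1-r)^2}{1-r}\,dx+O(1)\sim\frac{\kappa^2}2\log\frac1\tau .$$
Both choices match the upper bounds. ∎

### A.5 Two lemmas on the Poisson experiment

Let $k<1/2$. The first lemma allows us to absorb vanishing approximation errors.

**Lemma 2.** *Given $0<\delta<\delta'$ and $\varepsilon>0$, there is $\eta>0$ with the following property. If $\delta$ is feasible with errors $\alpha_0,\alpha_1\ge\varepsilon$, then $\delta'$ is feasible with errors $(1-\eta)\alpha_0$ and $(1-\eta)\alpha_1$.*

*Proof.* Rescaling $x$ shows that separation $\delta'$ at unit rate is equivalent to separation $\delta$ at rate $1+\lambda=(\delta'/\delta)^{1/k}$. Split the latter process into independent processes of rates $1$ and $\lambda$.

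Let $H$ be the event that the second process has exactly $n_0$ points in $(0,\ell_0)$. Its probability is positive and does not depend on $m$; call it $2\eta$. On $H$, estimate $\Lambda(m)$ from the second process by summing the signs times $kx^{k-1}$. Use the factor $\ell_0/n_0$ for points in $(0,\ell_0)$ and the factor $1/\lambda$ for points in $(\ell_0,\ell)$.

Both parts are unbiased. The second has variance at most $\lambda^{-1}\int_{\ell_0}^\infty k^2x^{2k-2}dx$, which is small for large $\ell_0$. The first is consistent as $n_0\to\infty$, uniformly in $m$, because its terms have an integrable envelope. We can therefore choose $\ell_0$ and $n_0$, independently of $\ell$ and $m$, so that the error is below $\delta/2$ with conditional probability at least $1-\varepsilon/2$.

On $H$, compare this estimate with $c+\delta/2$. Off $H$, apply the given test to the first process. Each error is at most $(1-2\eta)\alpha_j+\eta\varepsilon\le(1-\eta)\alpha_j$. ∎

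The second lemma is a comparison of experiments in the spirit of Blackwell (1953).

**Lemma 3.** *Consider finitely many independent sources. Source $i$ produces a $\mathsf{Poisson}(q_i)$ number of independent signs with unknown mean $\mu_i$, where $q_i>0$ is known. Suppose that known weights $\nu_i\ge0$ satisfy*
$$\sum_{i\in S}\nu_i\le\Big(\sum_{i\in S}q_i\Big)^k\qquad\text{for every set }S. \tag{17}$$
*Then a randomization that does not depend on $\mu$ converts the data into the experiment of Section 3.3, with $\ell=\sum_iq_i$ and $\Lambda(m)=\sum_i\nu_i\mu_i$.*

*Proof.* The right side of (17), denoted $F(S)$, is nondecreasing and submodular, with $F(\emptyset)=0$. By Edmonds (1970), the nonnegative solutions of (17) form the convex hull of the following vectors. Choose an ordered subset $(i_1,\dots,i_j)$, give $i_h$ the value $F(\{i_1,\dots,i_h\})-F(\{i_1,\dots,i_{h-1}\})$, and give all other indices the value zero.

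For such a vector, lay consecutive intervals of lengths $q_{i_1},\dots,q_{i_j}$, starting at the origin. Their masses under $kx^{k-1}dx$ are exactly its coordinates. Averaging the indicators of these intervals gives functions $g_i\ge0$ on $(0,\ell)$ with
$$\sum_ig_i\le1,\qquad\int g_i\,dx\le q_i,\qquad\int g_i\,kx^{k-1}dx=\nu_i .$$
Keep each sign from source $i$ with probability $\int g_i/q_i$, and place it at a location with density proportional to $g_i$. Add an independent Poisson process of fair signs with intensity $1-\sum_ig_i$. The result has unit rate and mean function $m=\sum_ig_i\mu_i$. ∎

### A.6 Proof of Theorem 2 for $k<1/2$

The claimed sample size is $(\kappa\delta_k/\tau)^{1/k}$.

**Lower bound.** Suppose that $0<\delta_0<\delta<\delta_k$, and that $N=\lfloor(\kappa\delta_0/\tau)^{1/k}\rfloor$ units suffice in $\mathcal E_k$ along a sequence $\tau\to0$. Fix $\ell$ and $c$.

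Given $m$ supported in $(0,\ell)$, let $Y(0)$ be a sign with mean $-m\{N(1-r)U\}$. Let $Y(1)$ be a sign with constant mean $-\kappa N^{-k}c-\ell/N$, which lies in $[-1,1]$ for large $N$. The marginal density of $U$ is $rkx^{k-1}+1-r$, so
$$\kappa N^{-k}\{\Lambda(m)-c\}-2\ell/N\ \le\ \tau(P)\ \le\ \kappa N^{-k}\{\Lambda(m)-c\}.$$
Thus $\Lambda(m)\le c$ implies $\tau(P)\le0$. For large $N$, $\Lambda(m)\ge c+\delta$ implies $\tau(P)\ge\tau$.

The data depend on $m$ only through the controls with $N(1-r)U<\ell$. Their rescaled locations are uniform on $(0,\ell)$. Their number is $\mathsf{Bin}(N,\ell/N)$, which is within total variation distance $\ell^2/N$ of $\mathsf{Poisson}(\ell)$. Given that number, the other units can be simulated without knowing $m$.

Hence $\delta$ is feasible with errors $(\alpha+\varepsilon,1-\beta+\varepsilon)$ for every $\varepsilon>0$. By Lemma 2, every $\delta'\in(\delta,\delta_k)$ is feasible with errors $(\alpha,1-\beta)$. This contradicts the definition of $\delta_k$.

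**Upper bound.** Fix $\delta_k<\delta<\delta'<\delta''$. Take a main sample of size $N=\lceil(\kappa\delta''/\tau)^{1/k}\rceil$ and two auxiliary samples, each of size $n=\lceil N/\log N\rceil$. The total size is $N\{1+o(1)\}$, and $n^{-1/2}=o(N^{-k})$.

*Step 1: the likelier arm.* Fit $\widehat\theta$ on the first auxiliary sample, so that $|\widehat\theta-\theta|=O_P(n^{-1/2})$ by (14). Let $z(x)$ be the arm with the smaller fitted probability, and call that probability $\widehat q(x)$. Put $\mu(x)=\{2z(x)-1\}m_{z(x)}(x)$. With $\widehat\theta$ held fixed,
$$\tau(P)=\mathbb E\mu(X)+\mathbb E\big[\{1-2z(X)\}m_{1-z(X)}(X)\big].$$
Estimate the second term by the mean $\widehat A_1$ of $1\{Z\ne z(X)\}(2Z-1)Y/\{1-\widehat q(X)\}$ over the second auxiliary sample. The weights are at most $2$, so the error is $O_P(n^{-1/2})$. The first term is $N^{-1}\sum_i\mu_i+O_P(N^{-1/2})$, where $\mu_i=\mu(X_i)$ in the main sample.

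*Step 2: moderate weights.* Condition on the auxiliary samples and on the covariates of the main sample. Let $q_i$ be the true probability that $Z_i=z(X_i)$. Both $q_i$ and $e_{*i}$ are within a factor $\exp(\Delta)$ of $\widehat q_i$, where $\Delta=\max_i|d_i|=O_P(N^{-1/5})$.

Put $t=N^{k-1}\log N$ and $T=\{i:\widehat q_i\le t\}$. By (4), $|T|=O_P(Nt^a)$. Estimate $N^{-1}\sum_{i\notin T}\mu_i$ by
$$\widehat A_2=N^{-1}\sum_{i\notin T}1\{Z_i=z(X_i)\}(2Z_i-1)Y_i/\widehat q_i .$$
Its conditional bias is $O_P(\mathbb P_N|d|)=O_P(n^{-1/2})$. Since $a<1$, (4) shows that its conditional variance is
$$O_P\big[N^{-1}\mathbb E\{1/\max(e_*,t)\}\big]=O_P(N^{-1}t^{a-1})=o_P(N^{-2k}).$$

*Step 3: extreme weights.* Let $j=\lceil\sqrt N\log N\rceil$. Remove from $T$ the $j$ units with the smallest $\widehat q_i$, or all units if there are fewer, and call the remainder $T'$. Since $j/N=o(N^{-k})$, we have shown that
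$$\tau(P)=\widehat A_1+\widehat A_2+N^{-1}\sum_{i\in T'}\mu_i+o_P(N^{-k}). \tag{18}$$

Represent the $e_{*i}$ as $Q$ applied to independent uniform variables. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, the order statistic of rank $j+i$ is at least $Q(i/N)$ for every $1\le i\le N-j$. Also $|T|/N=o_P(1)$. So (3) gives, simultaneously for all $S\subseteq T'$,
$$\sum_{i\in S}\widehat q_i\ge\exp(-\Delta)\sum_{i=1}^{|S|}Q(i/N)\ge\{1-o_P(1)\}\,N\left(\frac{|S|}{N\kappa}\right)^{1/k}.$$
Hence, with probability tending to one, (17) holds on $T'$ for the intensities $\widehat q_i$ and the constant weights
$$\nu=(\delta'/\delta'')\,N^{k-1}/\kappa .$$

Whenever $i\in T'$ has $Z_i=z(X_i)$, record a random sign with conditional mean $(2Z_i-1)Y_i$. Unit $i$ then produces one sign of mean $\mu_i$ with probability $q_i$, and nothing otherwise. The total variation distance between these data and the Poisson sources of Lemma 3 is at most
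$$\sum_{i\in T'}\left(q_i^2+|q_i-\widehat q_i|\right)=O_P\{Nt^{1+a}(t+\Delta)\}=o_P(1),$$
because $Nt^{1+a}=(\log N)^{1+a}$. These signs are conditionally independent of $\widehat A_2$, which uses only units outside $T$. We may therefore condition on $\widehat A_2$ as well.

*Step 4: the test.* Choose a rational number $c$ such that
$$(\delta'-\delta)/3<c+\nu N(\widehat A_1+\widehat A_2)<2(\delta'-\delta)/3 .$$
We have $\nu N\tau\ge\delta'$ and $\nu N=O(N^k)$. By (18), with probability tending to one, $\sum_{T'}\nu\mu_i\le c$ under the null and $\sum_{T'}\nu\mu_i\ge c+\delta$ under the alternative.

Apply the randomization of Lemma 3, round $\ell$ up to an integer, and use a test for the Poisson problem with this $c$ and $\delta$. Only countably many such tests are involved. If the fit does not exist or (17) fails, do not reject. Since $\delta>\delta_k$, Lemma 2 supplies tests with errors at most $(1-\eta)\alpha$ and $(1-\eta)(1-\beta)$ for a fixed $\eta>0$. Our approximations add $o(1)$ to each error, so the level and power requirements hold for all small $\tau$. Letting $\delta''\downarrow\delta_k$ proves (6).

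**The two other settings.** If the propensity score is known, all three upper bounds hold with $\widehat e=e$. Conditions (A1) and (A3) were used only to fit the score, so they can be dropped. Each lower bound used a single known law of $(X,Z)$, and that law was $\mathcal E_k$ whenever $\omega=\phi$ or $k\le1/2$. ∎
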